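\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tin}{\theta_{\rm in}}
\newcommand{\tout}{\theta_{\rm out}}
\DeclareMathOperator{\spn}{span}

\title{Superexponential Growth in the Relaxed Representer Theorem\\ for Tensor Product Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reproducing kernel Banach space with the $\ell^1$ norm, placing the kernel centers at $n$ given sampling points increases the norm of a minimal interpolant by a factor of at most $\beta_n$, the worst-case Lebesgue constant. For the exponential and Brownian bridge kernels in one variable, $\beta_n=1$. We prove that in $d\ge2$ variables: (1) every tensor product of continuous strictly positive definite kernels on intervals has $\beta_n\ge(c_d\log n)^{(d-1)n/12}$; and (2) tensor products of the two kernels above have $\beta_n\le(9\log n)^{dn}$. Thus the optimal constant in the relaxed linear representer theorem for $\exp(-\|s-t\|_1)$ is $(\log n)^{\Theta(dn)}$. Nearly exponential growth can also occur for independent samples from a fixed discrete distribution.
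\end{abstract}

\section{Introduction}

Kernel methods with an $\ell^1$ penalty fit data by a combination of kernel functions centered at the sampling points. A basic question is how much is lost by this choice of centers. Song, Zhang and Hickernell \cite{SZH} made the question precise by constructing, from a bounded kernel $K$ on a set $X$ that meets two independence conditions, the reproducing kernel Banach space
$$
\cB:=\Bigl\{\sum_{t\in X}c_tK(t,\cdot):c\in\ell^1(X)\Bigr\},\qquad
\Bigl\|\sum_{t\in X}c_tK(t,\cdot)\Bigr\|_\cB:=\|c\|_1 .
$$
For a set $\bx=\{x_1,\dots,x_n\}$ of distinct points, let $\cS^\bx$ be the span of the functions $K(x_j,\cdot)$, let $K[\bx]$ be the kernel matrix, and put $K_\bx(t):=(K(t,x_j))_{j=1}^n$. By \cite[Theorem 6.2]{SZH}, the worst ratio between the norm of the interpolant from $\cS^\bx$ and the infimum of the norms of all interpolants from $\cB$ is the Lebesgue constant
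$$
\Lambda_K(\bx):=\sup_{t\in X}\bigl\|K[\bx]^{-1}K_\bx(t)\bigr\|_1 .
$$
We study its worst-case value
$$
\beta_n(K):=\sup\{\Lambda_K(\bx):\bx\subseteq X,\ 1\le\#\bx\le n\}\in[1,\infty].
$$

The linear representer theorem holds in $\cB$ exactly when $\beta_n(K)=1$ for all $n$. This is the admissibility condition (A4) of \cite{SZH}. It is verified there for two univariate kernels, the exponential kernel $e^{-|s-t|}$ and the Brownian bridge kernel $\min\{s,t\}-st$. For other kernels, that paper offers a relaxed representer theorem, in which the regularization parameter is multiplied by a bound on the Lebesgue constant. Learning rates follow if this bound is $O(n^\alpha)$ for a sufficiently small $\alpha<1/2$. Finding more kernels that satisfy (A4) or its relaxation is posed as an open question.

The first candidates in several variables are the tensor products of the two admissible kernels. They have Lebesgue constant $1$ on every Cartesian grid, and one of them, $\exp(-\|s-t\|_1)$, heads the list of examples in \cite[Section 3]{SZH}. Lin, Song and Zhang \cite{LSZ} showed that this kernel violates (A4) when $d\ge2$. Elvira, Gribonval, Soussen and Herzet \cite{EGSH} found a similar contrast between one and several variables in sparse recovery, where the same quantity appears in the exact recovery condition. These results do not say how large the violation can be. The known positive results point to mild growth: for Sobolev type kernels and quasi-uniform points, the Lebesgue constant is $O(\sqrt n)$ \cite{DS}, and it is bounded for certain kernels on compact manifolds \cite{HNW}.

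We shall show that the growth is faster than exponential for every tensor product, and that the products of the two admissible kernels are optimal up to an absolute constant in the exponent. Two classes of kernels are involved. All kernels below are real and symmetric, and $\log$ is the natural logarithm.

\begin{defn}
Let $X=X_1\times\dots\times X_d$ be a product of nondegenerate real intervals.
\begin{enumerate}
\item A \emph{product kernel} is a function $K(s,t)=\prod_{i=1}^dK_i(s_i,t_i)$, where each $K_i$ is a continuous strictly positive definite kernel on $X_i$.
\item A \emph{box kernel} is a strictly positive definite kernel on $X$ of the form
$$
K(s,t)=\int\mathbf 1_R(s)\mathbf 1_R(t)\,d\nu(R),
$$
where $\nu$ is a $\sigma$-finite Borel measure on the boxes $R=\prod_i(a_i,b_i)$, parametrized by their endpoints.
\end{enumerate}
\end{defn}

A product kernel is strictly positive definite, since its matrix on a Cartesian grid is a Kronecker product of positive definite matrices. Our main result is as follows.

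\begin{thm}\label{main}
For each $d\ge2$ there is a constant $c_d>0$ such that the following hold for all $n\ge2$.
\begin{enumerate}
\item[(1)] Every product kernel in $d$ variables satisfies $\beta_n(K)\ge(c_d\log n)^{(d-1)n/12}$.
\item[(2)] Every box kernel in $d$ variables satisfies $\beta_n(K)\le(9\log n)^{dn}$.
\end{enumerate}
The kernel $\exp(-\|s-t\|_1)$ and the tensor product Brownian bridge kernel belong to both classes. For them,
$$
\frac{d-1}{12}\le\liminf_{n\to\infty}\frac{\log\beta_n(K)}{n\log\log n}
\le\limsup_{n\to\infty}\frac{\log\beta_n(K)}{n\log\log n}\le d .
$$
\end{thm}

The lower bound assumes neither smoothness nor translation invariance, and $c_d$ does not depend on the kernel. The upper bound assumes no separation of the points. Since $K[\bx]^{-1}K_\bx(t)$ is also the vector of kriging weights, the theorem gives the worst-case size of these weights for the Ornstein--Uhlenbeck sheet.

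To prove the lower bound, we encode a system of linear equations in a cluster of sampling points, so that the ratio of two unknowns appears as an interpolation weight. Repeated doubling then gives exponential growth. Further growth comes from incidence matrices of points and boxes, whose determinants can be of order $(\log n)^{cn}$. This phenomenon underlies Chazelle's lower bound for range searching \cite{Chazelle} and rests on Roth's use of Haar functions \cite{Roth}. A large determinant does not by itself produce a large weight, and the main step is to convert one into the other with few extra points. For unrestricted sign matrices, inverses with superexponentially large entries were constructed by Alon and V\~u \cite{AV}. Our matrices are constrained by geometry, and we use a different, arithmetic argument.

Section 2 reduces the lower bound to interpolation on products of trees. Section 3 encodes linear systems in that setting, and Section 4 constructs the systems that prove part (1). Part (2) and the examples are in Section 5. Section 6 returns to regularized learning and random samples.

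\section{A General Reduction}\label{reduction}

Let $K$ be a product kernel. As $\beta_n(K)$ is nondecreasing in $n$, part (1) of Theorem \ref{main} is trivial if $\beta_2(K)=\infty$. We therefore assume through Section 4 that $b:=\beta_2(K)<\infty$.

Fix a product $X'=\prod_iX_i'\subseteq X$ of nondegenerate compact intervals such that $K(t,t)\le4K(s,s)$ for all $s,t\in X'$. Let $\varphi_i(t)$ be the unit vector $K_i(t,\cdot)/\sqrt{K_i(t,t)}$ in the reproducing kernel Hilbert space of $K_i$, and put
$$
\Phi(t):=\varphi_1(t_1)\otimes\dots\otimes\varphi_d(t_d),\qquad
\widetilde K(s,t):=\langle\Phi(s),\Phi(t)\rangle,\qquad s,t\in X'.
$$
The vector $\widetilde K[\bx]^{-1}\widetilde K_\bx(t)$ lists the coefficients of the orthogonal projection of $\Phi(t)$ onto the span of the $\Phi(x_j)$. Multiplying its $j$-th entry by $\sqrt{K(t,t)/K(x_j,x_j)}$ gives the $j$-th entry of $K[\bx]^{-1}K_\bx(t)$. On $X'$, the weights of $K$ and $\widetilde K$ thus agree up to factors in $[1/2,2]$.

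The only property of the univariate factors that we need, besides continuity and strict positive definiteness, is the following.

\begin{lem}\label{rough}
For all $s,s',t\in X_i'$,
$$
|\langle\varphi_i(t),\varphi_i(s)-\varphi_i(s')\rangle|\le b\,\|\varphi_i(s)-\varphi_i(s')\|^2 .
$$
\end{lem}
\begin{proof}
The kernel $\langle\varphi_i(\cdot),\varphi_i(\cdot)\rangle$ is the restriction of $\widetilde K$ to a line, so its Lebesgue constant for two points of $X_i'$ is at most $2b$. The function $\langle\varphi_i(\cdot),\varphi_i(s)-\varphi_i(s')\rangle$ is its own interpolant at $s$ and $s'$, where it takes the values $\pm\frac12\|\varphi_i(s)-\varphi_i(s')\|^2$.
\end{proof}

We now describe the finite dimensional spaces that arise when sampling points coalesce. Let $T_1,\dots,T_d$ be finite rooted trees and let $T:=T_1\times\dots\times T_d$. We write $o$ for each of the roots and also for $(o,\dots,o)$. For $u,v\in T$, we write $u\preceq v$ if, for every $i$, the node $u_i$ lies on the path from $o$ to $v_i$, endpoints included. Set
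$$
g_u(v):=\begin{cases}1,&u\preceq v,\\0,&\text{otherwise.}\end{cases}
$$

\begin{defn}
Let $\alpha_i$ be an integer-valued function on $T_i$ that is zero at the root and positive elsewhere, and put $\alpha(u):=\sum_i\alpha_i(u_i)$. For an integer $\tau\ge0$, we call
$$
V:=\spn\{g_u:u\in T,\ \alpha(u)\le\tau\}
$$
a \emph{tree space} on $T$.
\end{defn}

Interpolation from any tree space is a limit of interpolation with $\widetilde K$. We state this in the form needed later. The set $Y$ below may be taken empty until Section 6.

\begin{prop}\label{limit}
Let $V$ be a tree space on $T$, and let $Z\subseteq T$, $p,q\in T$ and $\rho\in\R$. Suppose that $f(q)=\rho f(p)$ for every $f\in V$ vanishing on $Z$, and that $f(p)=1$ for some such $f$. Then every finite set $Y\subseteq X'$ is contained in a set $\bx\subseteq X'$ with
$$
\#\bx\le\#Y+\#Z+1\quad\text{and}\quad\Lambda_K(\bx)\ge|\rho|/3 .
$$
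\end{prop}
\begin{proof}
After discarding redundant points of $Z$, we may assume that the evaluations at the points of $Z$ are linearly independent on $V$. By hypothesis, so are the evaluations at the points of $S:=Z\cup\{p\}$, and there are numbers $w_v$ such that
\begin{equation}\label{exact}
f(q)=\sum_{v\in S}w_vf(v)\quad\text{for all }f\in V,\qquad w_p=\rho .
\end{equation}

We first place the trees in the intervals. Choose injective real functions $\tilde\alpha_i$ on $T_i$ with $\tilde\alpha_i(o)=0$ and $\alpha_i\le\tilde\alpha_i\le\alpha_i+\frac1{2d}$, and put $\tilde\alpha(u):=\sum_i\tilde\alpha_i(u_i)$. Fix a point $(\xi_1(o),\dots,\xi_d(o))\in X'\setminus Y$. For small $\eps>0$, we move away from the root and choose, for each node $v\in T_i$ with parent $v^-$, a point $\xi_i(v)\in X_i'$ such that
$$
e^i_v:=\eps^{-\tilde\alpha_i(v)}\bigl(\varphi_i(\xi_i(v))-\varphi_i(\xi_i(v^-))\bigr)
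$$
is a unit vector. The intermediate value theorem permits this, because $\varphi_i(X_i')$ is connected and has positive diameter. Put $e^i_o:=\varphi_i(\xi_i(o))$. For $v\ne o$, Lemma \ref{rough} gives $|\langle\varphi_i(t),e^i_v\rangle|\le b\eps^{\tilde\alpha_i(v)}$ for all $t\in X_i'$. Consequently,
$$
|\langle e^i_u,e^i_v\rangle|\le2b\,\eps^{\tilde\alpha_i(v)-\tilde\alpha_i(u)}\quad\text{whenever }\tilde\alpha_i(u)<\tilde\alpha_i(v).
$$

For $u,v\in T$, let $e_u:=\bigotimes_ie^i_{u_i}$ and $\xi(v):=(\xi_i(v_i))_{i=1}^d$. Telescoping in each coordinate yields
\begin{equation}\label{expansion}
\Phi(\xi(v))=\sum_{u\in T}\eps^{\tilde\alpha(u)}g_u(v)\,e_u .
\end{equation}
Consider the family consisting of the $e_u$, $u\in T$, and the $\Phi(y)$, $y\in Y$. By the two bounds above, its Gram matrix converges as $\eps\to0$ to the direct sum of an identity matrix, indexed by $u\ne o$, and the matrix $\widetilde K[Y\cup\{\xi(o)\}]$. This limit is positive definite. Also, $\tilde\alpha(u)\le\tau+\frac12$ when $\alpha(u)\le\tau$. Hence there are $\gamma,\gamma'>0$ such that, for all small $\eps$ and all coefficient vectors $c$,
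\begin{align}
\Bigl\|\sum_{v\in S}c_v\Phi(\xi(v))+\sum_{y\in Y}c_y\Phi(y)\Bigr\|^2
&\ge\gamma\Bigl(\eps^{2\tau+1}\sum_{\alpha(u)\le\tau}\Bigl|\sum_{v\in S}c_vg_u(v)\Bigr|^2+\sum_{y\in Y}c_y^2\Bigr)\notag\\
&\ge\gamma'\eps^{2\tau+1}\|c\|_2^2 .\label{stable}
\end{align}
The last step uses the independence of the evaluations at $S$. In particular, the points $\xi(v)$, $v\in S$, are distinct and lie outside $Y$.

Let $\bx:=\xi(S)\cup Y$ and $w^\eps:=\widetilde K[\bx]^{-1}\widetilde K_\bx(\xi(q))$, and extend $w$ by zero on $Y$. By (\ref{exact}) and (\ref{expansion}), the vector
$$
\Phi(\xi(q))-\sum_{v\in S}w_v\Phi(\xi(v))
$$
involves only those $e_u$ with $\alpha(u)\ge\tau+1$, so its norm is $O(\eps^{\tau+1})$. Its orthogonal projection onto the span of $\Phi(\bx)$ has coefficients $w^\eps-w$. By (\ref{stable}), $\|w^\eps-w\|_2=O(\eps^{1/2})$. Thus $w^\eps_p\to\rho$. Passing from $\widetilde K$ to $K$ loses at most a factor of $2$, and the claim follows for small $\eps$.
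\end{proof}

\section{Linear Systems in Tree Spaces}

We next show that the conditions ``$f$ vanishes on $Z$'' can express arbitrary linear equations with coefficients $\pm1$. The unknowns will be the values of functions from a sparse grid space, which we now define.

Fix $m\ge d$ and let $D:=\{0,1\}^m$. The \emph{level} $|u|$ of a word $u\in D$ is the position of its last $1$, and the zero word has level $0$. We make $D$ a tree rooted at the zero word by letting the parent of $u$ be the word obtained by changing its last $1$ to $0$. Then $u\preceq v$ if and only if $u$ and $v$ agree in the first $|u|$ positions. Set
$$
U:=\{u\in D^d:|u_1|+\dots+|u_d|\le m\},\qquad W:=\spn\{g_u:u\in U\},
$$
so that $W$ is a space of functions on $D^d$.

\begin{defn}
A \emph{system} has finitely many unknown functions $F_1,\dots,F_J\in W$. Its \emph{variables} are the values $F_k(v)$, $v\in D^d$. It consists of finitely many equations
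$$
\pm\theta_1\pm\theta_2\pm\dots\pm\theta_r=0,
$$
where $r\ge1$ and the $\theta_j$ are variables, not necessarily distinct. An equation of the form $\theta_1-\theta_2=0$ has \emph{cost} $6$, and any other equation with $r$ terms has cost $4r$. The cost of the system is the sum of these costs.

The system has \emph{gain} $\rho$ if there are variables $\tin$ and $\tout$ such that every solution satisfies $\tout=\rho\,\tin$, and some solution has $\tin=1$.
\end{defn}

The encoding uses the classical fact that the alternating sum along a closed path of horizontal and vertical segments annihilates all functions $\psi_1(v_1)+\psi_2(v_2)$; see \cite{Khavinson}.

\begin{prop}\label{encode}
Let $d\ge2$. If there is a system of cost $C$ and gain $\rho$, then the hypotheses of Proposition \ref{limit} can be met with this $\rho$ and with $\#Z\le C+6$.
\end{prop}
\begin{proof}
We begin with the tree space. Each $T_i$ has a root $o$ and $J$ disjoint copies $D_1,\dots,D_J$ of $D$, whose roots are children of $o$. A node $u$ in one of these copies has $\alpha_i(u):=1+(d+1)|u|$. Let $\tau:=(d+1)m+d$. To $T_1$ and $T_2$ we shall attach further leaves, called \emph{pendants}, on which $\alpha_i:=\tau$. Then $\alpha(u)\le\tau$ holds in exactly two cases:
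\begin{itemize}
\item[--] one coordinate of $u$ is a pendant and all the others are $o$;
\item[--] no coordinate is a pendant, and the levels of the coordinates different from $o$ add up to at most $m$.
\end{itemize}

Call $u\in T$ \emph{axial} if it has the form $(u_1,o,o,\dots,o)$ or $(o,u_2,o,\dots,o)$. For $v\in T$, let $\bar v$ be obtained by replacing each pendant coordinate with its parent. Separating the axial terms from the others, we write each $f\in V$ as
\begin{equation}\label{split}
f(v)=F(\bar v)+\psi_1(v_1)+\psi_2(v_2),
\end{equation}
where $F$ is a combination of the $g_u$ with $u$ not axial. This decomposition has three properties.
\begin{enumerate}
\item[(a)] The values of $\psi_1$ and $\psi_2$ at the pendants can be chosen freely, independently of $F$. Indeed, for a pendant $\lambda\in T_i$, the indicator of $\{v:v_i=\lambda\}$ belongs to $V$.
\item[(b)] $F$ vanishes at every axial point $v$, because each $u\preceq v$ is then axial.
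\item[(c)] Let $F_k$ be the restriction of $F$ to the block $D_k^d$. Then $(F_1,\dots,F_J)$ ranges over exactly $W^J$. Indeed, each $g_u$ occurring in $F$ restricts on a block either to zero or to one of the functions spanning $W$. Conversely, if $u$ belongs to the copy of $U$ in $D_k^d$, then $u$ is not axial, $\alpha(u)\le\tau$, and $g_u$ vanishes on the other blocks.
\end{enumerate}

We next represent an expression $\pm\theta_1\pm\dots\pm\theta_r$ by a cycle. Take one \emph{marked} edge for each term and arrange these edges cyclically. Join consecutive marked edges by a path of two edges if the two terms have opposite signs, and by a path of three edges if they have the same sign. The length of the resulting cycle is $4r$ minus the number of cyclic sign changes. It is even and does not exceed the cost of the corresponding equation. The edges can be given alternating signs so that each marked edge has the sign of its term.

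Color the vertices of the cycle alternately with $1$ and $2$, and turn each vertex of color $i$ into a new pendant of $T_i$. If the vertex belongs to the marked edge of the variable $F_k(v)$, its parent is the node $v_i$ of $D_k$. Otherwise its parent is $o$. An edge with endpoints $\lambda_1\in T_1$ and $\lambda_2\in T_2$ is identified with the point
$$
(\lambda_1,\lambda_2,v_3,\dots,v_d)\quad\text{or}\quad(\lambda_1,\lambda_2,o,\dots,o)
$$
of $T$. The first form is used for the marked edge of $F_k(v)$, with $v_3,\dots,v_d$ taken in $D_k$, and the second for an unmarked edge.

At a marked edge, the first term of (\ref{split}) equals the corresponding variable. At an unmarked edge it vanishes by (b), since at least one endpoint has parent $o$. Therefore the alternating sum of $f$ over the edges of the cycle equals $\pm\theta_1\pm\dots\pm\theta_r$. Moreover, by (a), we can always choose $\psi_1$ and $\psi_2$ successively along the cycle so that $f$ vanishes at all edges except a prescribed one. It then vanishes at the last edge if and only if the expression is zero.

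Build disjoint cycles for all the equations and for the two one-term expressions $\tin$ and $\tout$. Let $p$ and $q$ be the marked edges of the last two cycles, and let $Z$ consist of all other edges. Then $\#Z\le C+6$. If $f\in V$ vanishes on $Z$, then $(F_1,\dots,F_J)$ solves the system, $f(p)=\tin$ and $f(q)=\tout$. By (a) and (c), every solution arises from such an $f$.
\end{proof}

An \emph{addition} will mean introducing a new unknown function and requiring one of its values to equal $\pm\theta\pm\theta'$, where $\theta$ and $\theta'$ are existing variables. It costs $12$ and places no restriction on the existing variables. Doubling a variable $k$ times gives gain $2^k$, so Propositions \ref{limit} and \ref{encode} already imply an explicit exponential bound.

\begin{cor}
Every product kernel in $d\ge2$ variables satisfies $\beta_{12k+7}(K)\ge2^k/3$ for all $k\ge1$.
\end{cor}

\section{Systems with a Large Gain}

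To go beyond exponential growth, we use the linear relations among the values of a function in $W$, which come at no cost. Let $L:=\#U$ and enumerate $U=\{u^1,\dots,u^L\}$. There are $2^{j-1}$ words of level $j\ge1$, so
\begin{equation}\label{size}
2^m\le L\le2^{dm},\qquad L\ge\binom{m-1}{d-1}2^{m-d}.
\end{equation}
For a matrix $B$, we denote by $\|B\|$ the largest $\ell^1$ norm of a row. We shall use Andr\'eief's identity, the integral form of the Cauchy--Binet formula: for $f_i,h_i\in L^2(\nu)$,
\begin{equation}\label{andreief}
\int\det[f_i(z_j)]\,\det[h_i(z_j)]\,d\nu(z_1)\cdots d\nu(z_k)=k!\,\det\Bigl[\int f_ih_j\,d\nu\Bigr]_{i,j=1}^k .
\end{equation}

\begin{lem}\label{determinant}
There are points $p^1,\dots,p^L\in D^d$ and an integer matrix $M$ such that
$$
(F(p^j))_{j=1}^L=M\,(F(u^j))_{j=1}^L\quad\text{for all }F\in W,
$$
and
$$
\|M\|\le(2m+2)^d,\qquad|\det M|\ge\Bigl(\frac1{e4^d}\binom{m-1}{d-1}\Bigr)^{L/2}.
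$$
Moreover, the values of $F\in W$ on $U$ can be prescribed arbitrarily.
\end{lem}
\begin{proof}
Give $D$ and $D^d$ the uniform probability measures. Let $h_0:=1$. For a word $u$ of level $j\ge1$, let $h_u(v)$ equal $v_j-\frac12$ if $v$ agrees with $u$ in the first $j-1$ positions, and zero otherwise. These Haar functions are orthogonal, and $\|h_u\|_2^2\ge2^{-|u|-1}$. The $2^{j-1}$ Haar functions of level less than $j$ span all functions of the first $j-1$ letters, and $g_u-h_u$ is such a function. Taking tensor products, we see that the $g_u$, $u\in U$, are related to the functions $\bigotimes_ih_{u_i}$, $u\in U$, by a unitriangular matrix. Their Gram determinant is therefore at least $2^{-(m+d)L}$.

By (\ref{andreief}) and (\ref{size}), there are points $p^1,\dots,p^L$ for which $P:=[g_{u^k}(p^j)]_{j,k}$ satisfies
$$
(\det P)^2\ge L!\,2^{-(m+d)L}\ge\Bigl(\frac{L}{e2^{m+d}}\Bigr)^L\ge\Bigl(\frac1{e4^d}\binom{m-1}{d-1}\Bigr)^L .
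$$
A node of $D$ has at most $m+1$ ancestors, counting itself, so $\|P\|\le(m+1)^d$.

The matrix $G:=[g_{u^k}(u^j)]_{j,k}$ is unitriangular if $U$ is ordered by total level. The coefficient of $g_u$ in $F\in W$ is the mixed difference of $F$ between $u_i$ and its parent, taken over all nonzero coordinates $u_i$. This is a signed sum of at most $2^d$ values of $F$ on $U$. Hence $G^{-1}$ is an integer matrix with $\|G^{-1}\|\le2^d$, and $M:=PG^{-1}$ has the required properties.
\end{proof}

The next lemma turns a large determinant into a large entry of an inverse. It makes two small changes in each row but the last, and replaces the last row. We need Iwaniec's bound on Jacobsthal's function \cite{Iwaniec}: there is an absolute constant $C_0$ such that, if a nonzero integer $\Delta$ has at most $k\ge2$ distinct prime factors, then every run of at least $C_0(k\log k)^2$ consecutive integers contains an integer coprime to $\Delta$.

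\begin{lem}\label{completion}
Let $n$ exceed a sufficiently large absolute constant, let $2\le L\le n$, and let $B$ be a nonsingular $L\times L$ integer matrix with $\|B\|\le e^n$. Then there is an integer matrix $A$ with $\det A=\pm1$ such that
\begin{enumerate}
\item[(i)] each of the first $L-1$ rows of $A-B$ has at most two nonzero entries, and these have absolute value at most $n^5$;
\item[(ii)] the entries of the last row of $A$ have absolute value at most $L(\|B\|+n^5)$;
\item[(iii)] some entry of the last column of $A^{-1}$ has absolute value at least $|\det B|/\|B\|$.
\end{enumerate}
\end{lem}
\begin{proof}
Expand $\det B$ along the last row. After permuting the columns, which does not affect the statement, we may assume that the leading minor $\delta$ of order $L-1$ satisfies $|\delta|\ge|\det B|/\|B\|$. We shall change one entry at a time, and $\delta$ will always denote this minor of the current matrix. Since $\delta$ is an affine function of each entry, there is always a direction, up or down, in which that entry can be moved by any amount without decreasing $|\delta|$. All changes will be made in such a direction.

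For $i=1,\dots,L-1$ in turn, we change the entries $(i,i)$ and $(i,i+1)$ so as to achieve the following:
\begin{quote}
$(*)_i$\quad The leading $i\times i$ minor $\Delta_i$ is nonzero, and the maximal minors of the leading $i\times(i+1)$ block have greatest common divisor $1$.
\end{quote}
Statement $(*)_0$ holds because an empty determinant is $1$. Assume $(*)_{i-1}$, which changes in row $i$ do not affect. The minor $\Delta_i$ is affine in the entry $(i,i)$ with slope $\Delta_{i-1}\ne0$. Changing that entry by at most $1$, we can thus make $\Delta_i\ne0$.

Now add an integer $\lambda$ to the entry $(i,i+1)$. The maximal minors of the leading $i\times(i+1)$ block become
$$
\Delta_i\quad\text{and}\quad\mu_j+\lambda\omega_j,\quad j=1,\dots,i,
$$
where the $\mu_j$ are integers and the $\omega_j$ are the maximal minors of the leading $(i-1)\times i$ block. Let $\pi$ be a prime dividing $\Delta_i$. By $(*)_{i-1}$, some $\omega_j$ is not divisible by $\pi$. Hence there is at most one residue class of $\lambda$ modulo $\pi$ for which $\pi$ divides all these minors. By the Chinese remainder theorem, there is an integer $\lambda_0$ such that $(*)_i$ holds whenever $\lambda-\lambda_0$ is coprime to $\Delta_i$.

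Inductively, all rows have $\ell^1$ norm at most $e^n+n^5+1\le e^{2n}$. So $|\Delta_i|\le e^{2n^2}$, and $\Delta_i$ has at most $3n^2$ distinct prime factors. For large $n$, Iwaniec's bound provides a suitable $\lambda$ in each of the intervals $[0,n^5]$ and $[-n^5,0]$. We take the one in the permitted direction. This completes the induction and gives (i).

Let $A'$ consist of the first $L-1$ rows so obtained. Define the integer vector $v$ by requiring that $a\cdot v$ be the determinant of $A'$ with the row $a$ appended, for every $a$. Then $A'v=0$ and $v_L=\delta$, and the entries of $v$ have greatest common divisor $1$ by $(*)_{L-1}$. Choose an integer vector $a$ with $a\cdot v=1$. The vector $a-v/\|v\|_2^2$ is orthogonal to $v$, so it is a real combination of the rows of $A'$. By subtracting an integer combination of these rows from $a$, we may assume that the coefficients lie in $[0,1)$. Then
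$$
\|a\|_\infty\le1+(L-1)(\|B\|+n^5).
$$
Let $A$ be $A'$ with $a$ appended. It has determinant $1$ and satisfies (ii). The last column of $A^{-1}$ is $v$, which gives (iii).
\end{proof}

The new last row is dense and has large entries. A single linear form is nevertheless cheap to evaluate, by the bucket method of Yao \cite{Yao} and Pippenger \cite{Pippenger}. We recall the argument.

\begin{lem}\label{bucket}
Let $L\ge2$ and $h\ge1$ be integers, and let $a_1,\dots,a_L$ be integers with $|a_j|<L^h$. Then $\sum_ja_jy_j$ can be formed from variables $y_1,\dots,y_L$ with $O(hL)$ additions.
\end{lem}
\begin{proof}
Changing signs with $O(L)$ additions, we may assume $a_j\ge0$. Suppose first that $h=1$. The sums $s_k:=\sum_{j:a_j\ge k}y_j$, for $k=L-1,\dots,1$, can all be formed with $O(L)$ additions, and $\sum_ja_jy_j=\sum_ks_k$. In general, write the $a_j$ in base $L$ and apply this to each of the $h$ digit positions. Combine the results by Horner's rule, using $O(\log L)$ additions for each multiplication by $L$.
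\end{proof}

We now assemble the system.

\begin{prop}\label{gain}
Let $d\ge2$. For all sufficiently large $n$, there is a system of cost at most $n-7$ whose gain satisfies
$$
\log|\rho|\ge\frac{d-1}{12}\,n\log\log n-O(n).
$$
Here and in the proof, the threshold for $n$ and the implied constants depend only on $d$.
\end{prop}
\begin{proof}
Choose
$$
m:=\Bigl\lfloor\frac{\log_2n}{2d}\Bigr\rfloor,\qquad
\kappa:=\Bigl\lfloor\frac n{6L}\Bigl(1-\frac1{\log\log n}\Bigr)\Bigr\rfloor .
$$
By (\ref{size}), $\frac12n^{1/(2d)}\le L\le\sqrt n$. Let $M$ be given by Lemma \ref{determinant} and put $B:=M^\kappa$. Then
\begin{equation}\label{normB}
\log\|B\|\le d\kappa\log(2m+2)=O\Bigl(\frac{n\log\log n}L\Bigr)=o(n).
\end{equation}
So Lemma \ref{completion} applies to $B$ and yields a matrix $A$.

Take unknown functions $F_1,\dots,F_\kappa\in W$, write $y_j:=F_1(u^j)$, and impose
$$
F_{k+1}(u^j)-F_k(p^j)=0,\qquad 1\le k<\kappa,\quad1\le j\le L .
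$$
These equations cost at most $6L\kappa$. They have a solution for every $y\in\R^L$, and they force $F_\kappa(p^j)=(By)_j$.

By Lemma \ref{completion}(i), we can form each $(Ay)_j$, $j<L$, from $(By)_j$ and $y$ with $O(\log n)$ additions. By Lemma \ref{completion}(ii), the entries of the last row of $A$ have at most $h=O(1+\log\|B\|/\log n)$ digits in base $L$. By Lemma \ref{bucket} and (\ref{normB}), we can form $(Ay)_L$ with $O(n\log\log n/\log n)$ additions. Finally, we impose $(Ay)_j=0$ for all $j<L$. The total cost is at most
$$
n-\frac n{\log\log n}+O(\sqrt n\log n)+O\Bigl(\frac{n\log\log n}{\log n}\Bigr),
$$
which is at most $n-7$ for large $n$.

Let $\tin:=(Ay)_L$. The vectors $y$ occurring in solutions are exactly the multiples of the last column of $A^{-1}$, and the multiplier is $\tin$. Let $\tout$ be the coordinate of $y$ given by Lemma \ref{completion}(iii). The gain then satisfies
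$$
\log|\rho|\ge\kappa\log|\det M|-\log\|B\|\ge\kappa L\Bigl(\frac{d-1}2\log m-O(1)\Bigr)-o(n).
$$
Since $\kappa L=n/6-O(n/\log\log n)$ and $\log m=\log\log n-O(1)$, the result follows.
\end{proof}

Combining Propositions \ref{limit}, \ref{encode} and \ref{gain}, we obtain a slightly stronger statement than the one announced.

\begin{thm}\label{lower}
For each $d\ge2$ there is $c_d>0$ with the following property. Let $K$ be a product kernel with $\beta_2(K)<\infty$, let $X'$ be as in Section \ref{reduction}, and let $n\ge2$. Then every finite set $Y\subseteq X'$ is contained in a set $\bx\subseteq X'$ with
$$
\#\bx\le\#Y+n\quad\text{and}\quad\Lambda_K(\bx)\ge(c_d\log n)^{(d-1)n/12}.
$$
\end{thm}

The finitely many $n$ not covered by Proposition \ref{gain} are handled by decreasing $c_d$, since $\Lambda_K(\bx)\ge1$ always. Taking $Y=\emptyset$ proves part (1) of Theorem \ref{main}.

\section{Examples of Kernels with Minimal Growth}

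We turn to the upper bound. Its first ingredient is the standard dyadic factorization of incidence matrices of boxes; compare \cite{MNT}.

\begin{lem}\label{incidence}
Let $l:=\lceil\log_2n\rceil+1$. For any points $x_1,\dots,x_n$ and boxes $R_1,\dots,R_n$ in $\R^d$,
$$
\bigl|\det[\mathbf 1_{R_k}(x_j)]_{j,k=1}^n\bigr|\le(\sqrt2\,l)^{dn}.
$$
\end{lem}
\begin{proof}
Replacing each coordinate by its rank, we may assume that the points lie in $\{1,\dots,2^{l-1}\}^d$. In this range, each integer belongs to $l$ dyadic intervals, and each interval of integers is a disjoint union of at most $2l$ dyadic intervals. The matrix therefore factors as $PQ$, with the inner index running over the dyadic boxes. Here $P$ and $Q$ have entries in $\{0,1\}$, each row of $P$ has $l^d$ ones, and each column of $Q$ has at most $(2l)^d$ ones. The Cauchy--Binet formula and the inequalities of Cauchy--Schwarz and Hadamard give
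$$
(\det PQ)^2\le\det(PP^T)\det(Q^TQ)\le l^{dn}(2l)^{dn}.\qedhere
$$
\end{proof}

The second ingredient is the known fact that a weighted least squares solution is an average of the solutions of square subsystems \cite{BT}. We use it in the form given by (\ref{andreief}).

\begin{prop}\label{upper}
Every box kernel in $d$ variables satisfies $\beta_n(K)\le(9\log n)^{dn}$ for $n\ge2$.
\end{prop}
\begin{proof}
Let $\bx$ have $n$ points, let $t\in X$, and put $w:=K[\bx]^{-1}K_\bx(t)$. For $\mathbf R=(R_1,\dots,R_n)$, let $\Delta(\mathbf R)$ be the determinant in Lemma \ref{incidence}, and let $\Delta_j(\mathbf R)$ be the same determinant with $x_j$ replaced by $t$. Cramer's rule and (\ref{andreief}) give
$$
w_j=\frac{\int\Delta(\mathbf R)\Delta_j(\mathbf R)\,d\nu^n(\mathbf R)}{\int\Delta(\mathbf R)^2\,d\nu^n(\mathbf R)} .
$$
As $\Delta(\mathbf R)$ is an integer, $|\Delta(\mathbf R)|\le\Delta(\mathbf R)^2$. Hence $|w_j|\le\sup_{\mathbf R}|\Delta_j(\mathbf R)|$, and
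$$
\|w\|_1\le n(\sqrt2\,l)^{dn}.
$$
This bound increases with $n$, so it also covers smaller sets. For $n\ge2$, we have $l\le3\log_2n$ and $n^{1/(dn)}\le e^{1/e}$, and $3\sqrt2\,e^{1/e}/\log2<9$.
\end{proof}

A tensor product of univariate box kernels is a box kernel, with the product measure. Each of the following continuous strictly positive definite kernels can serve as a factor.
\begin{itemize}
\item[--] The exponential kernel:
$$
e^{-|s-t|}=\int_{-\infty}^{\min\{s,t\}}\int_{\max\{s,t\}}^\infty e^{a-b}\,db\,da,\qquad s,t\in\R .
$$
\item[--] The Brownian bridge kernel:
$$
\min\{s,t\}-st=\int_0^{\min\{s,t\}}\int_{\max\{s,t\}}^1db\,da,\qquad s,t\in(0,1).
$$
\item[--] The kernel $\phi(|s-t|)$ with $\phi(r)=\exp(-r^\gamma)$ and $0<\gamma<1$. Here $\nu$ has the positive density $\phi''(b-a)$ on $\{a<b\}$.
\item[--] The linear B-spline kernel $(1-|s-t|)_+$. Here the intervals are $(a,a+1)$ and $\nu$ is Lebesgue measure in $a$.
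\end{itemize}
This completes the proof of Theorem \ref{main}.

\section{Consequences for the Relaxation of (A4)}

Let $K$ satisfy conditions (A1)--(A3) of \cite{SZH}, so that $\cB$ is defined. This includes the kernel $\exp(-\|s-t\|_1)$. For outputs $y_1,\dots,y_n$ at the points of $\bx$, put $\mathcal E(f):=\frac1n\sum_j|f(x_j)-y_j|^2$. The relaxed linear representer theorem with constant $\beta$ is the inequality
\begin{equation}\label{relaxed}
\min_{f\in\cS^\bx}\bigl(\mathcal E(f)+\mu\|f\|_\cB\bigr)\le\inf_{f\in\cB}\bigl(\mathcal E(f)+\mu\beta\|f\|_\cB\bigr).
\end{equation}
It is shown in \cite[Section 6]{SZH} that $\beta\ge\Lambda_K(\bx)$ suffices. The converse also holds, so our lower bounds apply to (\ref{relaxed}) itself, however it might be proved.

\begin{prop}
If $\beta>0$ and (\ref{relaxed}) holds for all outputs and all $\mu>0$, then $\beta\ge\Lambda_K(\bx)$.
\end{prop}
\begin{proof}
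Take $y=K_\bx(t)$. The choice $f=K(t,\cdot)$ shows that the right side of (\ref{relaxed}) is at most $\mu\beta$. The coefficient vector $c_\mu$ of a minimizer on the left therefore satisfies $\|c_\mu\|_1\le\beta$ and $\|K[\bx]c_\mu-y\|_2^2\le n\mu\beta$. Letting $\mu\to0$ gives $\|K[\bx]^{-1}K_\bx(t)\|_1\le\beta$.
\end{proof}

For learning rates, a polynomial bound on the Lebesgue constant is needed only with high probability over a random sample. Even this fails without an assumption on the sampling distribution. In the next result, repeated sampling points are counted once, as repetitions do not change $\cS^\bx$.

\begin{thm}
Let $K$ be a product kernel in $d\ge2$ variables with $\beta_2(K)<\infty$, for instance $\exp(-\|s-t\|_1)$. There is a discrete probability measure on $X$ such that independent samples $x_1,x_2,\dots$ from it almost surely satisfy
$$
\Lambda_K(\{x_1,\dots,x_n\})\ge\exp(n/\log n)\quad\text{for infinitely many }n .
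$$
\end{thm}
\begin{proof}
Start with $Y_0:=\emptyset$ and $q_1:=1$. Given $Y_{j-1}$ and $q_j$, Theorem \ref{lower} provides, for a sufficiently large integer $N_j\ge\max\{2^j,\#Y_{j-1}\}$, a set $Y_j$ with
$$
Y_{j-1}\subseteq Y_j\subseteq X',\qquad\#Y_j\le2N_j,\qquad\log\Lambda_K(Y_j)\ge13N_j/q_j .
$$
Put
$$
n_j:=\lceil12N_j(\log N_j)/q_j\rceil,\qquad q_{j+1}:=\frac{q_j}{2^jn_j}.
$$
Then $N_j\le n_j\le13N_j(\log N_j)/q_j$, and so $\log\Lambda_K(Y_j)\ge n_j/\log n_j$.

Take the mixture of the uniform distributions on the sets $Y_j$ with weights $q_j-q_{j+1}$. Each point of $Y_j$ has mass at least $q_j/(4N_j)$, and the complement of $Y_j$ has mass at most $q_{j+1}$. Hence the probability that $\{x_1,\dots,x_{n_j}\}\ne Y_j$ is at most
$$
2N_j\exp\Bigl(-\frac{n_jq_j}{4N_j}\Bigr)+n_jq_{j+1}\le\frac2{N_j^2}+2^{-j}.
$$
These bounds are summable, and the Borel--Cantelli lemma gives the result.
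\end{proof}

Our point sets are clustered at many scales. They do not exclude mild growth for quasi-uniform points or for samples from the uniform distribution. We have also not determined whether $\log\beta_n(K)/(n\log\log n)$ converges for the exponential kernel. If it does, Theorem \ref{main} places the limit between $(d-1)/12$ and $d$.

\end{document}
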